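\documentclass[letterpaper,onecolumn,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\F}{\mathbb F}
\newcommand{\M}{\mathcal M}
\newcommand{\Ms}{\mathcal M^{\infty}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}

\begin{document}
\title{Generalized rank weights of long codes: a product inequality and a converse for stable weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $\F_{q^m}$-linear rank metric codes $C$ whose length $n$ may exceed $m$. For an $s$-dimensional subspace $V$ defined over $\F_q$, duality fixes the difference between $\dim(C\cap V)$ and $\dim(C^\perp\cap V^\perp)$. We ask how small their product can be kept. Let $g(s)$ be the number of pairs $0\le i<s\le j<n$ with $i\equiv j \pmod m$. For $n\le m(q-1)$, we show that the dual of an explicit linearized Reed--Solomon code keeps the product at most $g(s)$ for every $V$. This bounds all its generalized rank weights from below. It recovers Gabidulin codes when $n\le m$, and it improves the counting bound $s(n-s)/m$ by up to $m/4$. The bound is stable: it survives every extension of the base field of degree prime to $m$. We then prove a converse for stable weights. If $n/m$ is bounded and $m$ is a power of a sufficiently large prime, no stable generalized rank weight of any linear code exceeds our lower bound by more than $\varepsilon m$. If moreover $m$ is prime, the stable product bound $g(s)$ is itself optimal up to $\varepsilon m$.
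\end{abstract}

\section{Introduction}

Fix an extension of finite fields $\F_{q^m}/\F_q$ and a linear code $C\subset\F_{q^m}^n$ of dimension $k$, with $1\le k<n$. We write $\Gamma(\F_{q^m}^n)$ for the set of subspaces of $\F_{q^m}^n$ that are invariant under the componentwise $q$-th power. These are the subspaces with a basis in $\F_q^n$ (\cite{stich}, Lemma 1). Following Kurihara, Matsumoto and Uyematsu \cite{kuri} (see also Oggier and Sboui \cite{fred}), the generalized rank weights of $C$ are
$$\M_r(C)=\min\{\dim V \mid V\in\Gamma(\F_{q^m}^n),\ \dim(C\cap V)\ge r\},\qquad 1\le r\le k.$$
They measure the security of coset coding on a network \cite{silv,kuri}. If $k$ secret packets are hidden among $n$ packets of length $m$, an eavesdropper who observes the combinations spanning $V$ learns $\dim(C\cap V)$ packets.

Ducoat \cite{duc} proved that these weights satisfy the analogue of Wei's duality theorem \cite{wei}. His proof rests on the identity
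\begin{equation}\label{RR}
\dim(C^\perp\cap V^\perp)-\dim(C\cap V)=n-k-\dim V .
\end{equation}
He also looked for a refinement, in the manner of Griesmer, of the generalized Singleton bound $\M_r(C)\le n-k+r$, and found that the direct analogue gives nothing new. When $n\le m$ no refinement is possible, because Gabidulin codes \cite{dels,gabi} meet the Singleton bound for every $r$.

When $n>m$, the best possible weights are not known. Upper bounds and constructions, often phrased in terms of evasive subspaces, are given in \cite{mp16,bcmt,mnt}, and existence results by counting in \cite{grsz}. Recently Giannoni and Neri \cite{gn} and Giannoni \cite{gia} obtained optimal codes, under divisibility conditions, when $m$ and $r$ are fixed and $n$ is large. Here we treat the whole hierarchy at once, with particular attention to the case where $n$ and $m$ are comparable.

The property of Gabidulin codes just recalled says that, for every $V\in\Gamma(\F_{q^m}^n)$, one of the two dimensions on the left of (\ref{RR}) is zero. For longer codes we therefore try to bound their product. Set
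$$g(s)=\bigl|\{(i,j)\mid 0\le i<s\le j<n,\ i\equiv j \pmod m\}\bigr|,\qquad 0\le s\le n,$$
and
$$\mu_r=\min\{s\ge r\mid r(n-k-s+r)\le g(s)\},\qquad 1\le r\le k.$$
Clearly $\mu_r\le n-k+r$. Gabidulin codes keep their weights when the base field is enlarged, and we shall keep track of this property too.

\begin{defn}
For $e\ge1$ prime to $m$, let $C_e$ be the $\F_{q^{me}}$-span of $C$, regarded as a rank metric code for the extension $\F_{q^{me}}/\F_{q^e}$. The stable generalized rank weights of $C$ are
$$\Ms_r(C)=\min_{\gcd(e,m)=1}\M_r(C_e).$$
\end{defn}

Let $(\beta_0,\dots,\beta_{m-1})$ be a basis of $\F_{q^m}$ over $\F_q$ and let $\gamma$ generate $\F_{q^m}^\times$. For $0\le i<n-k$ and $0\le j<n$, write $j=a+mb$ with $0\le a<m$, and put
\begin{equation}\label{H}
H_{i,j}=\beta_a^{q^i}\,\gamma^{\,b(q^i-1)/(q-1)} .
\end{equation}
The matrix $H$ generates a linearized Reed--Solomon code. These codes were introduced by Mart\'inez-Pe\~nas \cite{mp18} for the sum-rank metric (see also \cite{mpk}). In Section III we study them in the rank metric.

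\begin{thm}\label{t1}
Assume that $n\le m(q-1)$, and let $C$ be the code with parity-check matrix $H$. Then $\dim C=k$, and every $V\in\Gamma(\F_{q^m}^n)$ satisfies
$$\dim(C\cap V)\cdot\dim(C^\perp\cap V^\perp)\le g(\dim V).$$
The same holds for $C_e$, for every $e$ prime to $m$. Consequently $\M_r(C)\ge\Ms_r(C)\ge\mu_r$ for all $1\le r\le k$.
\end{thm}

For $n\le m$ we have $g=0$, and we recover Gabidulin codes. For comparison, when $q$ is large, a union bound over $V$ shows that a random code satisfies the inequality over $\F_q$ with $s(n-s)/m$ in place of $g(s)$. If $u$ and $v$ are the remainders of $s$ and $n-s$ modulo $m$, then
\begin{equation}\label{gap}
g(s)=\frac{s(n-s)}{m}-\frac{\min\{uv,\,(m-u)(m-v)\}}{m}.
\end{equation}
So Theorem \ref{t1} is never worse than this Gilbert--Varshamov bound, and the gain can be of order $m$. For instance, let $n=3m$, $k=2m$ and $m\to\infty$. Then $\mu_r/m\to r/(r+2)$, which is $0.333$, $0.5$, $0.6$ for $r=1,2,3$. The counting bound gives $0.268$, $0.438$, $0.551$, and a direct sum of three Gabidulin codes of length $m$ gives at most $1/3$ for every fixed $r$.

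Our main result, proved in Section IV, is a converse for stable weights.

\begin{thm}\label{t2}
For every integer $\Lambda\ge1$ and every $\varepsilon>0$ there is a number $p_0$ with the following property. Let $m$ be a power of a prime $p\ge p_0$, let $n\le\Lambda m$, let $q$ be arbitrary, and let $C\subset\F_{q^m}^n$ be any linear code of dimension $k$.
\begin{enumerate}
\item For every $1\le r\le k$, we have $\Ms_r(C)\le\mu_r+\varepsilon m$.
\item Assume moreover that $m=p$. If $s\le n$, $1\le r\le\min\{s,k\}$ and $r(n-k-s+r)\le g(s)-\varepsilon m$, then $\Ms_r(C)\le s$.
\end{enumerate}
\end{thm}

Thus, for these $m$ and $n$ and for $q>\Lambda$, one explicit code maximizes all the stable weights simultaneously, up to $\varepsilon m$. For prime $m$ and bounded $n/m$, we deduce at the end of the paper the exact asymptotics of the best stable weights, and an estimate of the least stable leakage.

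Theorem \ref{t2} does not bound the weights over a single base field, and these can exceed $\mu_r$. For example, the $7$-dimensional scattered subspaces of $\F_{q^5}^3$ found in \cite{bcmt} give codes with $n=7$, $k=4$ and $\M_1=3$, whereas $\mu_1=2$. We do not know whether statement 1) remains true for $\M_r$, or for general $m$. Our proof gives no explicit value of $p_0$.

The pair of theorems resembles the Brill--Noether theorem, with $g(s)$ in the role of the genus. There too, nonexistence can be proved with a Wronskian \cite{eh} and existence by intersection theory \cite{kl}. For Theorem \ref{t1} we twist by the Frobenius map the folded Wronskian of Guruswami and Kopparty \cite{gk}, which was applied to subspaces over a subfield in \cite{grx}. For Theorem \ref{t2} a nonzero intersection number is not enough: it must be nonzero modulo $p$. Most of the work goes into proving this for products of rectangular Schur functions.

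\section{General properties of $g$ and of the stable weights}

For $0\le i<m$, let $n_i$ and $s_i$ be the numbers of integers congruent to $i$ modulo $m$ in $[0,n)$ and in $[0,s)$. Then
$$g(s)=\sum_{i=0}^{m-1}s_i(n_i-s_i).$$
We also set $\Phi_r(s)=g(s)-r(n-k-s+r)$.

\begin{lem}\label{lg}
Formula (\ref{gap}) holds. In particular $g(n-s)=g(s)$, and $g(s)\le\Lambda^2m/4$ if $n\le\Lambda m$. Moreover, $\Phi_r(s+1)\ge\Phi_r(s)+1$ whenever $0\le s<\min\{n,rm\}$.
\end{lem}

\begin{proof}
Write $s=am+u$ and $n-s=bm+v$. Then $s_i=a+1$ for the classes of $s-u,\dots,s-1$, and $s_i=a$ otherwise. Likewise $n_i-s_i=b+1$ for the classes of $s,\dots,s+v-1$, and $n_i-s_i=b$ otherwise. These two sets of classes share $\max\{0,u+v-m\}$ elements. Hence
$$g(s)=mab+av+bu+\max\{0,u+v-m\},$$
whereas $s(n-s)/m=mab+av+bu+uv/m$. This gives (\ref{gap}).

Let $i$ be the class of $s$. Passing from $s$ to $s+1$ increases $s_i$ by one, so
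$$\Phi_r(s+1)-\Phi_r(s)=(r-s_i)+(n_i-s_i)-1.$$
If $s<\min\{n,rm\}$, then $s_i<n_i$ and $s_i<r$.
\end{proof}

\begin{lem}\label{ldual}
For $1\le r\le k$ we have $\Ms_r(C)\le\M_r(C)\le\min\{n-k+r,\,rm\}$. Suppose further that $r\le s\le n$ and that $c=n-k-s+r$ is positive. Then $c\le\min\{n-s,n-k\}$, and
$$\Ms_r(C)\le s\iff \Ms_c(C^\perp)\le n-s.$$
\end{lem}

\begin{proof}
Every subspace of dimension $n-k+r$ meets $C$ in dimension at least $r$. The sum of the $m$ conjugates of an $r$-dimensional subcode is invariant and has dimension at most $rm$. This proves the first assertion.

The bounds on $c$ restate $r\le k$ and $r\le s$. Since invariant subspaces can be enlarged, $\M_r(C_e)\le s$ means that $\dim(C_e\cap V)\ge r$ for some invariant $V$ of dimension exactly $s$. The map $V\mapsto V^\perp$ preserves invariance, and $(C_e)^\perp=(C^\perp)_e$. The equivalence now follows from (\ref{RR}).
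\end{proof}

\section{The product inequality: proof of Theorem \ref{t1}}

In this section $n\le m(q-1)$. Fix $e$ prime to $m$, and write $K=\F_{q^e}$ and $L=\F_{q^{me}}$. Let $\sigma$ be the generator of $\mathrm{Gal}(L/K)$ that restricts to the $q$-th power map on $\F_{q^m}$. Let $\varphi$ be the automorphism of $L[X]$, and of $L(X)$, that acts as $\sigma$ on $L$ and sends $X$ to $\gamma X$. For $i\ge0$,
$$\varphi^i(X)=\gamma_iX,\qquad\text{where }\gamma_i=\gamma^{(q^i-1)/(q-1)}.$$
The element $\gamma_m$ generates $\F_q^\times$, and $\gamma_{i+mv}=\gamma_i\gamma_m^v$. If $\gamma_i=1$, then $q^m-1$ divides $q^i-1$, so $i=mv$, and then $q-1$ divides $v$. It follows that
\begin{equation}\label{distinct}
\text{for any $n$ consecutive integers $u$, the polynomials $\varphi^{u}(X-1)$ have distinct nonzero roots.}
\end{equation}

For $j=a+mb<n$, put $f_j=\beta_aX^b$, so that $H_{i,j}=(\varphi^if_j)(1)$. We identify $K^n$ with the $K$-span of $f_0,\dots,f_{n-1}$.

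\begin{lem}\label{lW}
Let $w_1,\dots,w_s\in K^n$ be linearly independent over $K$. Then
$$W=\det\bigl(\varphi^iw_t\bigr)_{0\le i<s,\ 1\le t\le s}$$
is a nonzero polynomial with at most $g(s)$ nonzero roots, counted with multiplicity.
\end{lem}

\begin{proof}
We first show that the rows $(\varphi^iw_t)_t$, for all $i\ge0$, span $L(X)^s$. Suppose that $\sum_tz_t\varphi^iw_t=0$ for all $i\ge 0$, with $z_t\in L(X)$. Write $w_t=\sum_jw_{t,j}f_j$ and $y_j=\sum_tz_tw_{t,j}$. The relation of index $i+mv$ reads
$$\sum_b(\gamma_m^b)^v\,\gamma_i^bX^b\sum_a y_{a+mb}\,\beta_a^{q^i}=0 .$$
Here $b<q-1$, so the $\gamma_m^b$ are distinct. By the Vandermonde determinant, each inner sum vanishes for every $i$. The Moore matrix $(\beta_a^{q^i})_{0\le a,i<m}$ is invertible, so all the $y_j$ vanish, and hence so do all the $z_t$.

If some row is a combination of the preceding rows, then applying $\varphi$ repeatedly shows that all later rows lie in the same span. Therefore the first $s$ rows are independent, and $W\ne0$.

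A change of $K$-basis of $\langle w_1,\dots,w_s\rangle$ multiplies $W$ by a nonzero constant. Using a basis whose last nonzero coordinates are in distinct positions, and then one whose first nonzero coordinates are in distinct positions, we get
$$\deg W\le\sum_{i=0}^{s-1}\Bigl\lfloor\frac{n-1-i}{m}\Bigr\rfloor,\qquad
\mathrm{ord}_0W\ge\sum_{i=0}^{s-1}\Bigl\lfloor\frac{s-1-i}{m}\Bigr\rfloor .$$
The difference of the two terms of index $i$ counts the $j\in[s,n)$ congruent to $i$. Hence $\deg W-\mathrm{ord}_0W\le g(s)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
For $s=n$, the lemma gives $W(1)\ne0$. So the rows of $H$ are independent and $\dim C=k$.

Let $V\subset L^n$ have a basis $w_1,\dots,w_s$ in $K^n$. Put $a=\dim(C_e\cap V)$ and $b=\dim(C_e^\perp\cap V^\perp)$. We may assume $a,b\ge1$. Note that $a+b\le n$, and that $a-b=s-(n-k)$ by (\ref{RR}). For $i\in\mathbb Z$, consider the row $A_i=\bigl((\varphi^iw_t)(1)\bigr)_t\in L^s$. The rows $A_0,\dots,A_{n-k-1}$ have a common kernel of dimension $a$.

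Let $1-a\le u\le b-1$. Among the indices $u,\dots,u+s-1$, at most $\max\{0,-u\}+\max\{0,u+a-b\}$ lie outside $[0,n-k)$. So the square matrix with rows $A_u,\dots,A_{u+s-1}$ has a kernel of dimension at least
$$d_u=a-\max\{0,-u\}-\max\{0,u+a-b\}=\bigl|\{(i,j)\in[1,a]\times[1,b]\mid j-i=u\}\bigr| .$$
This matrix is the value at $X=1$ of a polynomial matrix with determinant $\varphi^u(W)$. Hence $(X-1)^{d_u}$ divides $\varphi^u(W)$, that is, $\varphi^{-u}(X-1)^{d_u}$ divides $W$. By (\ref{distinct}) and Lemma \ref{lW},
$$ab=\sum_ud_u\le g(s).$$

Finally, take $V$ of dimension $s=\M_r(C_e)$ with $a\ge r$. Then $s\ge r$ and $b\ge n-k-s+r\ge0$. So $r(n-k-s+r)\le ab\le g(s)$, and $s\ge\mu_r$.
\end{proof}

\section{Stable weights and Schubert calculus: proof of Theorem \ref{t2}}

From now on $m$ is a power of the prime $p$, which need not be the characteristic of $\F_q$. We use standard facts on symmetric functions from \cite{mac}, Chapter I. We write $h_a$ for the complete symmetric functions, $S_\pi$ for the Schur function of a partition $\pi$, and $[a\times b]$ for the partition with $a$ rows of length $b$. It is empty if $ab=0$.

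We say that $\pi$ \emph{occurs modulo $p$} in a symmetric function $P$ if the coefficient of $S_\pi$ in $P$ is not divisible by $p$. If $\pi$ has at most $a$ rows, this is also the coefficient of
\begin{equation}\label{coef}
x_1^{\pi_1+a-1}x_2^{\pi_2+a-2}\cdots x_a^{\pi_a}\quad\text{in}\quad\Delta\cdot P(x_1,\dots,x_a),\qquad\text{where }\Delta=\prod_{i<j}(x_i-x_j).
\end{equation}

The proof relies on three lemmas. The first turns the problem into one about Schur functions.

\begin{lem}\label{lA}
Let $0<s<n$, $r\ge1$ and $c=n-k-s+r\ge1$. Suppose that, for some $I\subset\{0,\dots,m-1\}$, a partition $\pi$ with $\pi_r\ge c$ occurs modulo $p$ in
$$P_I=\prod_{i\in I}S_{[s_i\times(n_i-s_i)]}.$$
Then every code $C\subset\F_{q^m}^n$ of dimension $k$ has $\Ms_r(C)\le s$.
\end{lem}

The full product has degree $g(s)$. So we must find nearly rectangular partitions that occur modulo $p$ in such products. The second lemma does this when there are many rows, and the third when there are few.

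\begin{lem}\label{lB}
Let $\Lambda\le a<p$ and $b\ge1$. Let $P$ be a product of at most $p-1$ Schur functions $S_{[u\times v]}$ with $u+v\le\Lambda$. If $\deg P\le ab-\Lambda(2a+b)$, then some partition contained in $[a\times b]$ occurs modulo $p$ in $P$.
\end{lem}

\begin{lem}\label{lC}
Given $r,\Lambda\ge1$ and $\eta>0$, the following holds for every sufficiently large prime $p$ and every power $m$ of $p$. If $R_0,\dots,R_{m-1}$ are rectangles contained in $[r\times\Lambda]$, then there are a set $I$ and a partition $\pi$ that occurs modulo $p$ in $\prod_{i\in I}S_{R_i}$ and satisfies
$$\pi_r\ge\frac1r\sum_{i=0}^{m-1}|R_i|-\eta m .$$
\end{lem}

\subsection{The three lemmas imply the theorem}

We may assume $\varepsilon\le1$. Note that $n_i\le\Lambda$ for all $i$.

\emph{Step 1: a fixed value of $r$.} We claim that, if $p$ is large in terms of $r$, $\Lambda$ and $\varepsilon$, then
\begin{equation}\label{fixed}
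r\le k\ \text{ and }\ \Phi_r(s)\ge\varepsilon m\quad\Longrightarrow\quad\Ms_r(C)\le s .
\end{equation}
Put $c=n-k-s+r$. If $c\le0$ or $s\ge rm$, this follows from Lemma \ref{ldual}. Otherwise $g(s)>0$, so $0<s<n$, and every $s_i$ is at most $r$. Lemma \ref{lC} with $\eta=\varepsilon/r$ gives a partition that occurs modulo $p$ in some $P_I$ and has $\pi_r\ge(g(s)-\varepsilon m)/r\ge c$. Now apply Lemma \ref{lA}.

\emph{Step 2: statement 1).} If $r\ge\Lambda^2/\varepsilon$, then $n-k+r-\mu_r\le g(\mu_r)/r\le\varepsilon m$, and the Singleton bound suffices. Finitely many values of $r$ remain. For these put $s=\mu_r+\lfloor\varepsilon m\rfloor$. If $s\ge\min\{n,rm\}$, use Lemma \ref{ldual}. Otherwise Lemma \ref{lg} gives $\Phi_r(s)\ge\lfloor\varepsilon m\rfloor\ge\varepsilon m/2$ for large $p$, and we apply (\ref{fixed}) with $\varepsilon/2$.

\emph{Step 3: statement 2).} Let $m=p$. As before we may assume $c=n-k-s+r\ge1$. By Lemmas \ref{lg} and \ref{ldual}, the statement is unchanged when $(C,s,r,c)$ is replaced by $(C^\perp,n-s,c,r)$. So we may assume $r\le c$. Put $\eta=\varepsilon/(4\Lambda^2)$. By (\ref{fixed}), we may also assume $r\ge7\Lambda/\eta^2$.

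Let $a=r+\lceil\eta r\rceil$ and $b=c+\lceil\eta c\rceil$. Then $a\le(1+2\eta)r\le2r$ and $b\le(1+2\eta)c\le 2c$. Since $r^2\le rc\le\Lambda^2m/4$, for large $p$ we have
$$\Lambda\le a\le\Lambda\sqrt m<p,\qquad ab\le(1+8\eta)rc\le g(s)-\varepsilon m/2\le g(s)-\Lambda^2,$$
and
$$\Lambda(2a+b)+\Lambda^2\le7\Lambda c\le\eta^2rc\le ab .$$
Each factor $S_{[s_i\times(n_i-s_i)]}$ has degree at most $\Lambda^2$, so any $p-1$ of them have total degree at least $ab$. Multiplying them one at a time, we find $I$ with $|I|\le p-1$ and
$$ab-\Lambda(2a+b)-\Lambda^2<\deg P_I\le ab-\Lambda(2a+b).$$
By Lemma \ref{lB}, some $\pi\subset[a\times b]$ occurs modulo $p$ in $P_I$. It misses fewer than $\eta^2rc$ cells of $[a\times b]$. If we had $\pi_r<c$, it would miss at least $(a-r+1)(b-c+1)>\eta^2rc$ cells. Hence $\pi_r\ge c$, and Lemma \ref{lA} applies. \hfill$\square$

\subsection{Proof of Lemma \ref{lA}}

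We first express the given coefficient as an intersection number modulo $p$. The computation is a case of Littlewood's formula for $S_\pi(y_1^m,y_2^m,\dots)$ \cite{litt}.

For $i\in I$, take the $s_i$ largest integers of $[0,n)$ congruent to $i$ modulo $m$. For $i\notin I$, take the $s_i$ smallest. Let $l_1>\dots>l_s$ be the integers so chosen, and put $\rho_j=l_j-s+j$. Then $\rho$ is a partition contained in $[s\times(n-s)]$. The Cauchy identity gives
$$\sum_\tau S_\tau\cdot S_\tau(y_1^m,\dots,y_s^m)=\prod_{j=1}^s\sum_{a\ge0}h_ay_j^{ma}.$$
Multiply by $\Delta(y)=\pm\det(y_j^t)_{1\le j\le s,\,0\le t<s}$ and extract the coefficient of $y_1^{l_1}\cdots y_s^{l_s}$. On the right we obtain $\pm\det(h_{(l_j-t)/m})$, where $h_z=0$ unless $z$ is a nonnegative integer. This determinant splits into one block for each class modulo $m$. By the Jacobi--Trudi formula, the block of $i$ has determinant $\pm S_{[s_i\times(n_i-s_i)]}$ if $i\in I$, and $\pm1$ otherwise. So the right side is $\pm P_I$.

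Comparing the coefficients of $S_\pi$ and using (\ref{coef}), we see that $\rho$ occurs modulo $p$ in $S_\pi(y_1^m,\dots,y_s^m)$. As $m$ is a power of $p$, it also occurs modulo $p$ in $S_\pi(y_1,\dots,y_s)^m$. In particular $\pi\subset\rho$.

Let $G$ be the Grassmannian of $s$-dimensional subspaces of $n$-space over $\F_q$. Write $\omega_\tau$ for its Schubert classes, and $\rho^\vee$ for the complement of $\rho$ in $[s\times(n-s)]$. By \cite{ful}, Section 14.7, we have shown that
\begin{equation}\label{deg}
\deg(\omega_\pi^m\,\omega_{\rho^\vee})\not\equiv0\pmod p .
\end{equation}

Choose a complete flag $(E_j)$ of $\F_{q^m}^n$ with $E_k=C$, and let $\Omega\subset G_{\F_{q^m}}$ be its Schubert variety of type $\pi$. Every $V\in\Omega$ meets $E_{n-s+r-\pi_r}$ in dimension at least $r$. Since $n-s+r-\pi_r\le k$, it meets $C$ in dimension at least $r$.

Let $Z\subset Y$ be the Weil restrictions to $\F_q$ of $\Omega\subset G_{\F_{q^m}}$, and let $\iota:G\to Y$ be the canonical embedding. Over $\F_{q^m}$, the variety $Y$ becomes $G^m$, the subvariety $Z$ becomes the product of the $m$ conjugates of $\Omega$, and $\iota$ becomes the diagonal. In particular $\iota$ is a regular embedding. The class $\omega_{\rho^\vee}$ is a polynomial in the Chern classes of the tautological bundle. So the refined Gysin map (\cite{ful}, Section 6.2) gives a class of zero-cycles $\omega_{\rho^\vee}\cap\iota^![Z]$ on the projective $\F_q$-scheme $\iota^{-1}(Z)$. This construction and the degree commute with extension of the base field. Hence the degree of the class is the number in (\ref{deg}).

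Therefore $\iota^{-1}(Z)$ has a closed point of degree $e$ prime to $p$, hence prime to $m$. It gives an $s$-dimensional subspace of $\F_{q^e}^n$ whose span $V$ over $\F_{q^e}\otimes_{\F_q}\F_{q^m}=\F_{q^{me}}$ lies in $\Omega$. Then $\dim(C_e\cap V)\ge r$, so $\M_r(C_e)\le s$. \hfill$\square$

\subsection{Proof of Lemma \ref{lB}}

We differentiate a hypothetical relation until it becomes a nonzero constant. The idea of applying derivations to such a relation is borrowed from Bhatt and Singh \cite{bs}.

Regard $P$ as an element of $\F_p[h_1,\dots,h_\Lambda]$, graded by $\deg h_j=j$, and use the lexicographic order with $h_\Lambda>\dots>h_1$. In the Jacobi--Trudi determinant of a nonempty rectangle $[u\times v]$, the largest variable $h_{u+v-1}$ appears once, with cofactor $\pm S_{[(u-1)\times(v-1)]}$. By induction, the leading monomial of $S_{[u\times v]}$ is squarefree and has coefficient $\pm1$. So the leading monomial of $P$ has all its exponents below $p$. We prove the lemma for every homogeneous $P\notin(h_1^p,\dots,h_\Lambda^p)$ of degree at most $ab-\Lambda(2a+b)$.

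Let $N=a+b$ and $B=\F_p[x_1,\dots,x_a]/(x_1^N,\dots,x_a^N)$. By (\ref{coef}), we must show that $P\Delta\ne0$ in $B$. We need two facts about $B$.

(i) \emph{If $P'$ is symmetric and $P'\Delta\ne0$ in $B$, then $P'\Delta^2\ne0$ in $B$.} Indeed, let $x^l$, with all $l_i<N$, have coefficient $z\ne0$ in $P'\Delta$. The alternant $\det(x_i^{N-1-l_j})$ is a multiple of $\Delta$. Its product with $P'\Delta$ contains $(x_1\cdots x_a)^{N-1}$ with coefficient $a!\,z$, which is nonzero because $a<p$.

(ii) \emph{For $J\subset\{1,\dots,a\}$ with $|J|=\Lambda$, put $D_J=\det(x_i^t)_{i\in J,\,1\le t\le\Lambda}$. If a nonzero homogeneous $U\in B$ is killed by every $D_J$, then $a(N-1)-\deg U<\Lambda(2a+b)$.} Indeed, some monomial $x^v$ of degree $a(N-1)-\deg U$ satisfies $Ux^v\ne0$. Take the lexicographically least one. If $\Lambda$ of its exponents were at least $\Lambda$, then $x^v$ would be the leading monomial of a monomial multiple of some $D_J$. Then $Ux^v$ would be a combination of products $Ux^{v'}$ with $x^{v'}<x^v$, all of which vanish. So fewer than $\Lambda$ exponents are at least $\Lambda$, and all are below $N$. Hence $|v|<\Lambda N+a\Lambda=\Lambda(2a+b)$.

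Now let $P$ be a counterexample of least degree. It is not constant, since $\Delta\ne0$ in $B$. The derivations $\theta_i=x_i\,\partial/\partial x_i$ act on $B$, and $P\Delta=0$, so
$$0=\theta_i(P\Delta^2)=\theta_i(P)\Delta^2+2P\Delta\,\theta_i(\Delta)=\theta_i(P)\Delta^2 .$$
Since $\theta_ih_j=\sum_{t=1}^jx_i^th_{j-t}$, the chain rule turns this into
$$\sum_{t=1}^\Lambda x_i^tU_t=0\quad(1\le i\le a),\qquad\text{where }U_t=\Delta^2\sum_{j=t}^\Lambda h_{j-t}\frac{\partial P}{\partial h_j}.$$
By Cramer's rule, every $D_J$ kills every $U_t$. Moreover $U_t$ is homogeneous of degree $a(a-1)+\deg P-t$, which falls short of $a(N-1)$ by $ab-\deg P+t>\Lambda(2a+b)$. By (ii), all the $U_t$ vanish. Descending induction on $j$ gives $\Delta^2\,\partial P/\partial h_j=0$, and then (i) gives $\Delta\,\partial P/\partial h_j=0$, for every $j$.

But $P$ has a nonconstant monomial with all exponents below $p$. If $h_j$ divides this monomial, then $\partial P/\partial h_j\notin(h_1^p,\dots,h_\Lambda^p)$. So $\partial P/\partial h_j$ is a counterexample of smaller degree, a contradiction. \hfill$\square$

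\subsection{Proof of Lemma \ref{lC}}

When the number of rows is bounded, the loss in Lemma \ref{lB} is too large. Instead we deduce nonvanishing modulo $p$ from the convergence of an integral over $\mathbb C^r$. We use two known results.

\medskip\noindent\textbf{Theorem A} (Demailly and Koll\'ar \cite{dk}, Theorem 0.2). \emph{Let $f$ be a nonzero polynomial on $\mathbb C^r$, and suppose that $|f|^{-2t}$ is integrable near a compact set $A$ for every $0<t<1$. Let polynomials $f_\nu$ of bounded degree tend to $f$. Then, for every $0<t<1$, $|f_\nu|^{-2t}$ tends to $|f|^{-2t}$ in $L^1$ on a neighbourhood of $A$.}

\medskip\noindent\textbf{Theorem B} (Hara and Yoshida \cite{hy}; Musta\c t\u a, Takagi and Watanabe \cite{mtw}). \emph{Let $F\in\mathbb Z[x_1,\dots,x_r]$ be nonzero with $F(0)=0$, let $N\ge1$ be an integer and let $\alpha>0$ be rational. Suppose that $|x_1\cdots x_r|^{2N-2}|F|^{-2\alpha}$ is integrable near $0\in\mathbb C^r$. Then, for every sufficiently large prime $p$ and every power $m$ of $p$,}
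$$F^{\lfloor\alpha m\rfloor}\notin(x_1^{Nm},\dots,x_r^{Nm})\quad\text{in }\F_p[x_1,\dots,x_r].$$

This form follows from \cite{mtw} as follows. By the analytic description of multiplier ideals (\cite{laz}, Section 9.3.D), the multiplier ideal of $F^\alpha$ at $0$ contains $(x_1\cdots x_r)^{N-1}$. For large $p$ its reduction is the test ideal (\cite{mtw}, Theorem 3.2), which is therefore not contained in $\mathfrak b=(x_1^N,\dots,x_r^N)$. So $\alpha$ is less than the $F$-threshold $c^{\mathfrak b}(F)$ (\cite{mtw}, Lemma 2.6 and Proposition 2.7). Finally, the largest exponent $j$ with $F^j\notin(x_1^{Nm},\dots,x_r^{Nm})$ is $\lceil c^{\mathfrak b}(F)m\rceil-1$ (\cite{mtw}, Proposition 1.9).

\medskip
We first show that rectangular Schur polynomials have mild singularities on the torus.

\begin{lem}\label{lloc}
Let $f=S_{[a\times b]}(x_1,\dots,x_r)$ with $1\le a\le r$ and $b\ge1$. For $0<t<1$, the function $|f|^{-2t}$ is locally integrable on $(\mathbb C^\times)^r$.
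\end{lem}

\begin{proof}
If $a=r$, then $f$ is a monomial. Assume $a<r$. Put $N=r-a+b$ and
$$\mathcal G=\{P+T^NQ\mid P,Q\in\mathbb C[T],\ \deg P<r-a,\ \deg Q<a\}.$$
Let $\psi_x:\mathcal G\to\mathbb C[T]_{<r}$ be the remainder map modulo $E_x=\prod_i(T-x_i)$. By the bialternant formula, $\det\psi_x=\pm f(x)$ in the monomial bases. Fix $\xi\in(\mathbb C^\times)^r$ with $f(\xi)=0$. Write $E=E_\xi$ and $d=\dim\ker\psi_\xi\ge1$.

\emph{The kernel.} A nonzero element $P+T^NQ$ of the kernel has $P\ne0$ and $Q\ne0$, because $\deg E=r$ and $E(0)\ne0$. For two such elements, $P_1Q_2-P_2Q_1$ is divisible by $E$ and has degree below $r$, so it vanishes. Thus $P/Q$ is the same for all of them. Choose $G_0=P_0+T^NQ_0\ne0$ in the kernel with $\deg Q_0$ least. As $\deg Q$ takes $d$ distinct values on the kernel and $\deg P-\deg Q$ is constant,
$$\deg Q_0\le a-d,\qquad\deg P_0\le r-a-d .$$
Hence the kernel is $\{uG_0\mid\deg u<d\}$. Write $G_0=ER$.

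\emph{Choice of $d$ variables.} The polynomial
$$TG_0'Q_0-G_0(NQ_0+TQ_0')=T(P_0'Q_0-P_0Q_0')-NP_0Q_0$$
has degree at most $r-2d$. It is nonzero, since $\deg P_0-\deg Q_0\ne N$. At a root $z$ of $E$ of multiplicity $\nu$, it vanishes to order at least $\nu-1$, and to order at least $\nu$ if $R(z)Q_0(z)=0$. So $E$ has at least $2d$ distinct roots at which $RQ_0\ne0$. After renumbering, let $\xi_1,\dots,\xi_d$ be $d$ of them. Put $E_i=E/(T-\xi_i)$ for $i\le d$.

\emph{The cokernel.} We claim that $E_1,\dots,E_d$ form a basis of a complement to the image of $\psi_\xi$. Suppose that $\psi_\xi(G)=\sum_ic_iE_i$, with $G=P+T^NQ\in\mathcal G$. Then $E/\prod_{i\le d}(T-\xi_i)$ divides $G$ and $G_0$. It therefore divides $GQ_0-G_0Q=PQ_0-P_0Q$, which has degree below $r-d$. So $GQ_0=G_0Q$. As $Q_0(\xi_i)\ne0$, the polynomial $G$ vanishes at $\xi_i$ to at least the same order as $E$. The same is true of $E_j$ for $j\ne i$, but not of $E_i$. Hence $c_i=0$, which proves the claim.

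\emph{The leading term.} Let $x=\xi+(\delta_1,\dots,\delta_d,0,\dots,0)$. Then $E-E_x=\sum_i\delta_iE_i+O(|\delta|^2)$, and so
$$\psi_x(uG_0)=\sum_{i=1}^d\delta_i\,u(\xi_i)R(\xi_i)E_i+O(|\delta|^2).$$
Let $u$ run through the Lagrange basis at $\xi_1,\dots,\xi_d$, and complete the $uG_0$ to a basis of $\mathcal G$. Taking the determinant gives
$$f(x)=\kappa\,\delta_1\cdots\delta_d+O(|\delta|^{d+1}),\qquad\kappa\ne0 .$$
Consequently, as $\tau\to0$,
$$\tau^{-d}f\bigl(\xi+(\tau z_1,\dots,\tau z_d,\tau^{d+1}z_{d+1},\dots,\tau^{d+1}z_r)\bigr)\longrightarrow\kappa\,z_1\cdots z_d .$$
The function $|z_1\cdots z_d|^{-2t}$ is integrable near $0$ for all $t<1$. Theorem A, with $A=\{0\}$ and one small $\tau\neq0$, shows that $|f|^{-2t}$ is integrable near $\xi$.
\end{proof}

\begin{lem}\label{lint}
Let $f_1,\dots,f_J$ be Schur polynomials in $x_1,\dots,x_r$ of nonempty rectangles with at most $r$ rows. Let $t_1,\dots,t_J\ge0$ satisfy $\sum t_j<1$, and let $r\kappa>\sum t_j\deg f_j$. Then, for all small $\alpha>0$, the function
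$$|x_1\cdots x_r|^{2\kappa-2}\,|\Delta|^{-2\alpha}\prod_j|f_j|^{-2t_j}$$
is integrable on the unit polydisc.
\end{lem}

\begin{proof}
Let $A=\{x\mid 1/2\le|x_i|\le1\text{ for all }i\}$. For $\rho\in\mathbb R_{>0}^r$, write $\rho x=(\rho_1x_1,\dots,\rho_rx_r)$, and let $\|f\|_\rho$ be the largest value at $\rho$ of a monomial of $f$. We claim that, for $f=S_{[a\times b]}$ and $0<t<1$,
\begin{equation}\label{ann}
\int_A|f(\rho x)|^{-2t}\,dx=O\bigl(\|f\|_\rho^{-2t}\bigr)\quad\text{uniformly in }\rho .
\end{equation}

Suppose that the ratio of the two sides tends to infinity along a sequence of vectors $\rho$. By symmetry and homogeneity we may assume $\rho_1\ge\dots\ge\rho_r$ and $\rho_a=1$. Then $\|f\|_\rho=(\rho_1\cdots\rho_a)^b$. After passing to a subsequence, there are $a'<a\le r'$ such that $\rho_i\to\infty$ for $i\le a'$, $\rho_i\to z_i\in(0,\infty)$ for $a'<i\le r'$, and $\rho_i\to0$ for $i>r'$. The polynomial $f$ has degree at most $b$ in each variable. By the tableau formula, its coefficient of $(x_1\cdots x_{a'})^b$ is $S_{[(a-a')\times b]}(x_{a'+1},\dots,x_r)$. So $f(\rho x)/\|f\|_\rho$ tends to a nonzero constant times
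$$(x_1\cdots x_{a'})^b\,S_{[(a-a')\times b]}(z_{a'+1}x_{a'+1},\dots,z_{r'}x_{r'}).$$
By Lemma \ref{lloc} and Theorem A, the ratio has a finite limit. This contradiction proves (\ref{ann}). The estimate also holds for $x_i-x_j=S_{[1\times1]}(x_i,-x_j)$.

Up to a null set, the polydisc is the union of the sets $\rho A$ with $\rho_i\in\{1,\frac12,\frac14,\dots\}$. Put $\bar\rho=\rho_1\cdots\rho_r$. By symmetry, $\|f_j\|_\rho\ge\bar\rho^{\,(\deg f_j)/r}$ and $\prod_{i<j}\|x_i-x_j\|_\rho\ge\bar\rho^{\,(r-1)/2}$. Take $\alpha$ so small that $\binom r2\alpha+\sum t_j<1$. By H\"older's inequality and (\ref{ann}), the integral over $\rho A$ is $O(\bar\rho^{\,\zeta})$, where
$$\zeta=2\kappa-\frac2r\sum_jt_j\deg f_j-(r-1)\alpha .$$
For small $\alpha$ we have $\zeta>0$, and the sum over $\rho$ converges.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lC}]
Let $f_1,\dots,f_J$, with $J=r\Lambda$, be the Schur polynomials in $r$ variables of the nonempty rectangles in $[r\times\Lambda]$. Let $m_j$ be the number of the $R_i$ of type $j$. Fix an integer $Q\ge6r\Lambda^2/\eta$ and put
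$$a_j=\max\{0,\lfloor Qm_j/m\rfloor-1\},\qquad f=\prod_jf_j^{a_j},\qquad D=\deg f .$$
Then $\sum a_j<Q$ and $Qm_j/m-2\le a_j\le Qm_j/m$. In particular
\begin{equation}\label{round}
\frac{mD}{Q}\ge\sum_i|R_i|-\frac{2r^2\Lambda^2m}{Q}.
\end{equation}
There are finitely many possible tuples $(a_j)$, so we may treat one fixed tuple.

Put $\kappa=(\lfloor D/r\rfloor+1)/Q$. Choose an integer $N>\kappa$, and let $w=Q(N-\kappa)$, a positive integer. For a large integer $M$, set
$$F=\Delta\cdot\bigl((x_1\cdots x_r)^wf\bigr)^M,\qquad\alpha=\frac1{QM}.$$
Lemma \ref{lint}, with $t_j=a_j/Q$, shows that $|x_1\cdots x_r|^{2N-2}|F|^{-2\alpha}$ is integrable near $0$. Fix such an $M$, and let $p\ge QM$ be large enough for Theorem B. Put $y=M\lfloor\alpha m\rfloor$, so that $m/Q-M<y\le m/Q$.

The polynomial $(x_1\cdots x_r)^{wy}\Delta f^y$ divides $F^{\lfloor\alpha m\rfloor}$, so modulo $p$ it does not lie in $(x_1^{Nm},\dots,x_r^{Nm})$. By (\ref{coef}), some partition $\pi$ with at most $r$ rows occurs modulo $p$ in $f^y$ and satisfies
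$$|\pi|=Dy,\qquad\pi_1<Nm-wy\le\kappa m+wM .$$
Since $a_jy\le m_j$, the polynomial $f^y$ is a product of some of the $S_{R_i}$. Finally, by (\ref{round}),
$$\pi_r\ge Dy-(r-1)\pi_1\ge\frac{mD}{rQ}-\frac{(r-1)m}{Q}-O(1)\ge\frac1r\sum_i|R_i|-\frac{\eta m}2-O(1),$$
where the constants do not depend on $p$ or $m$. This proves Lemma \ref{lC}, and with it Theorem \ref{t2}.
\end{proof}

\subsection{Two consequences}

Together, the two theorems give the asymptotics of the best stable weights. We write $\{x\}$ for the fractional part of $x$.

\begin{cor}
Fix $r\ge1$, real numbers $0<\rho<\nu$, and $q>\nu+1$. Let $m\to\infty$ through the primes, with $n/m\to\nu$ and $(n-k)/m\to\rho$. Then $\max_C\Ms_r(C)/m$ tends to the unique solution $\delta\in[0,\min\{r,\rho\}]$ of
$$r(\rho-\delta)=\delta(\nu-\delta)-\min\bigl(\{\delta\}\{\nu-\delta\},\ (1-\{\delta\})(1-\{\nu-\delta\})\bigr).$$
\end{cor}

\begin{proof}
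By Theorems \ref{t1} and \ref{t2}, the maximum is $\mu_r+o(m)$. Let $\Phi(\delta)$ be the right side minus the left side; it is continuous in $(\delta,\nu,\rho)$. By (\ref{gap}), $\Phi_r(s)/m-\Phi(s/m)\to0$ uniformly in $s$. By Lemma \ref{lg}, $\Phi$ increases with slope at least $1$ on $[0,\min\{r,\nu\}]$. Moreover $\Phi(0)<0$, $\Phi(\rho)\ge0$, and $\Phi(r)=r(\nu-\rho)>0$. So $\Phi$ has exactly one zero in $[0,\min\{r,\rho\}]$, this zero is less than $\min\{r,\nu\}$, and $\mu_r/m$ tends to it.
\end{proof}

When $n\le m$, Gabidulin codes reveal nothing to an eavesdropper who observes $n-k$ combinations of packets \cite{silv}. In general, let
$$\ell(C)=\bigl|\{r\mid\Ms_r(C)\le n-k\}\bigr| .$$
This is the largest number of packets that such an eavesdropper can learn from one of the codes $C_e$.

\begin{cor}
Fix an integer $\Lambda\ge1$ and $\varepsilon>0$. Let $m$ be a sufficiently large prime, $n\le\Lambda m$ and $q>\Lambda$. Put $\ell_0=\min\{k,\,n-k,\,\sqrt{g(k)}\}$. Then
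$$\ell_0-\varepsilon\sqrt m\le\min_C\ell(C)\le\ell_0,$$
and the code of Theorem \ref{t1} satisfies the upper bound.
\end{cor}

\begin{proof}
For $\dim V=n-k$, the two dimensions on the left of (\ref{RR}) are equal, and $g(n-k)=g(k)$. So Theorem \ref{t1} gives the upper bound. For the lower bound, put $r=\lfloor\ell_0-\varepsilon\sqrt m/2\rfloor$, which is at least $\ell_0-\varepsilon\sqrt m$ for large $m$. We may assume $r\ge1$. Then $r^2\le g(n-k)-\varepsilon^2m/4$, and statement 2) of Theorem \ref{t2} gives $\Ms_r(C)\le n-k$ for every $C$.
\end{proof}

\end{document}
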